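\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\def\bA{{\bm A}} \def\bH{{\bm H}} \def\bB{{\bm B}}
\def\xx{{\bm x}} \def\uu{{\bm u}} \def\vv{{\bm v}}
\def\yy{{\bm y}} \def\zz{{\bm z}} \def\bg{{\bm g}}
\def\EE{\mathbb E} \def\EA{\mathbb E_{\bm A}}
\def\VA{\operatorname{Var}_{\bm A}}
\def\dif{\mathop{}\!\mathrm d}
\def\sT{\mathsf T} \def\sU{\mathsf U} \def\sL{\mathsf L} \def\sC{\mathsf C}

\title{Halting Time is Predictable up to a Sharp Horizon:\\
Universal Limit Laws at Vanishing Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On large random least squares problems, the number of iterations that a first-order method needs to reach a fixed tolerance is known to converge to a constant. We determine how far this persists when the tolerance vanishes with the dimension $d$. For isotropic features, we show that all first-order methods simultaneously follow their average-case prediction, in relative error, for $d^{1/3-\delta}$ iterations, and that the exponent $1/3$ is optimal. For gradient descent, Nesterov's method and Polyak's method we then find the \emph{horizon} at which the halting time stops being deterministic. Depending on the method and the problem, it is $d^{1/3}(\log d)^{2/3}$, $d^{2/5}$, $d^{1/2}$ or $d^{2/3+o(1)}$ iterations. We also describe the halting time past the horizon. On square problems it becomes Gaussian with an explicit variance. On rectangular problems, momentum methods suffer a random delay that the limiting spectrum does not detect. Both laws depend on the inputs only through their first two moments.
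\end{abstract}

\section{Introduction}

Average-case analysis predicts the runtime of an algorithm on a typical input. For first-order methods on random least squares, Paquette, van Merri\"enboer, Paquette and Pedregosa \cite{PMPP} proved that this prediction is asymptotically exact: for a fixed tolerance $\varepsilon$, barring ties, the halting time equals a deterministic integer with probability tending to one as the dimension $d$ grows.

A fixed tolerance means a bounded number of iterations. Convergence rates, however, describe long runs, and the rates in \cite{PMPP} are obtained by sending $d$ to infinity first. This leaves two questions. For how many iterations is the prediction right on a problem of size $d$? What replaces it afterwards?

We answer them for the isotropic features model, the one for which \cite{PMPP} computes explicit rates. The answers, collected in Table~\ref{tab:main}, depend on the algorithm, on the shape of the data matrix, and sometimes on the presence of noise.

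\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\toprule
\textbf{Problem}&\textbf{Method}&\textbf{Horizon $k_*$}&\textbf{Tolerance at $k_*$}&\textbf{Past the horizon}\\
\midrule
Square, noisy&GD&$d^{2/5}$&$d^{-3/5}$&$s^2=\frac{\sqrt\pi}{3}\,\tau^{5/2}/d$\\
&Nesterov&$d^{1/3}(\log d)^{2/3}$&$(d\log d)^{-1}$&$s^2=\frac{2\pi^3\mathcal J}{9}\,\tau^{3}/(d\log^2\tau)$\\
\midrule
Square, noiseless&GD&$d^{2/5}$&$d^{-1}$&$s^2=\frac{7\sqrt\pi}{60}\,\tau^{5/2}/d$\\
&Nesterov&$d^{2/5}$&$d^{-8/5}$&$s^2=\frac{3\sqrt2\,\pi^{3/2}}{256}\,\tau^{5/2}/d$\\
\midrule
Rectangular&Nesterov&$d^{2/5}$&$e^{-\Theta(d^{2/5})}$&delay from one eigenvalue\\
&Polyak&$d^{1/2}$&$e^{-\Theta(d^{1/2})}$&delay from two eigenvalues\\
&GD&$d^{2/3+o(1)}$&$e^{-d^{2/3+o(1)}}$&random condition number\\
\bottomrule
\end{tabular}
\caption{\textbf{Horizons of predictability.} Here GD is gradient descent and $\tau$ is the average-case halting time. On square problems the halting time becomes a rounded Gaussian of variance $s^2$. We write $\mathcal J=\int_0^\infty J_1(x)^4\dif x$, where $J_1$ is the Bessel function.}
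\label{tab:main}
\end{table}

\paragraph{Notation.} Vectors and matrices are in boldface. We write $X\lesssim Y$ for $X\le CY$, $X\asymp Y$ for $X\lesssim Y\lesssim X$, and $X\sim Y$ for $X/Y\to1$. The positive constants $C,c$ never depend on the dimension or the iteration. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability as $d\to\infty$. The mean and variance given $\bA$ are $\EA$ and $\VA$, and $\Phi$ is the standard normal distribution function. Throughout, $\delta\in(0,1/10)$ is fixed and arbitrarily small.

\subsection{Main results}

We study the problem
\begin{equation}\label{eq:LS}
\min_{\xx\in\mathbb R^d}\ f(\xx)=\frac1{2n}\|\bA\xx-\bm b\|^2,\qquad \bm b=\bA\widetilde\xx+\bm\eta,
\end{equation}
where $\bA\in\mathbb R^{n\times d}$ has i.i.d.\ standardized entries, $\EE\|\xx_0-\widetilde\xx\|^2=R^2$ and $\EE\eta_i^2=\widetilde R^2$. Put $r=d/n$. The problem is \emph{square} if $n=d$, and \emph{rectangular} if $r$ has a limit in $(0,\infty)\setminus\{1\}$. All theorems are stated under Assumptions~\ref{as:vec} and~\ref{as:mat} of Section~\ref{sec:setting}.

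Let $\bH=\bA^T\bA/n$ and $\bg=\nabla f(\xx_0)$. If $\xx_k-\xx_0$ is always a linear combination of the earlier gradients, then $\nabla f(\xx_k)=P_k(\bH)\bg$ for a \emph{residual polynomial} $P_k$ of degree at most $k$ with $P_k(0)=1$. Let $\mu$ be the Mar\v cenko--Pastur law with the finite-size ratio $r$,
\[
\dif\mu=(1-1/r)_+\,\delta_0+\frac{\sqrt{[(\lambda-\lambda^-)(\lambda^+-\lambda)]_+}}{2\pi r\lambda}\dif\lambda,\qquad\lambda^\pm=(1\pm\sqrt r)^2 .
\]
The average-case prediction for $\|P(\bH)\bg\|^2$ is
\[
\xi(P)=\int wP^2\dif\mu,\qquad w(\lambda)=R^2\lambda^2+r\widetilde R^2\lambda .
\]
Theorem~1.1 of \cite{PMPP} shows that the additive error of this prediction vanishes for a fixed method and a fixed $k$. Our first result controls the relative error, for all methods at once, over the largest possible polynomial range of $k$.

\begin{theorem}[Uniform concentration of the gradient]\label{thm:unif}
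If $1\le k=k_d\le d^{1/3-\delta}$, then
\[
\sup_{P\ne0,\ \deg P\le k}\ \Big|\frac{\|P(\bH)\bg\|^2}{\xi(P)}-1\Big|=O_P\Big(\sqrt{k^3/d}\Big).
\]
If $\liminf k^3/d>0$, there are deterministic residual polynomials $P$ of degree $k$ for which $\liminf\Pr\big(\|P(\bH)\bg\|^2\ge2\xi(P)\big)>0$.
\end{theorem}

The supremum allows $P$ to depend on the data, so line searches and conjugate gradients are included.

We now turn to the methods analyzed in \cite{PMPP}. As there, they are tuned with the extreme eigenvalues of $\bH$; Section~\ref{sec:examples} gives the definitions. Let $\xi_k=\xi(P_k)$, where $P_k$ is the polynomial of the same method tuned with $\lambda^\pm$. The halting time and its prediction are
\[
T_\varepsilon=\inf\{k>0:\|\nabla f(\xx_k)\|^2\le\varepsilon\},\qquad \tau=\tau_\varepsilon=\inf\{k>0:\xi_k\le\varepsilon\}.
\]
From now on $\varepsilon=\varepsilon_d\to0$, so that $\tau\to\infty$. To keep track of ties we use the interpolated crossing time
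\[
\bar\tau=\tau-\frac{\log(\varepsilon/\xi_\tau)}{\log(\xi_{\tau-1}/\xi_\tau)}\in(\tau-1,\tau].
\]

\begin{definition}
The halting time is \emph{predictable} if $\Pr(\lceil\bar\tau-\eta\rceil\le T_\varepsilon\le\lceil\bar\tau+\eta\rceil)\to1$ for every $\eta>0$. It is \emph{unpredictable} if $\limsup_{d}\sup_{j}\Pr(|T_\varepsilon-j|\le M)<1$ for every $M$.
\end{definition}

A predictable halting time satisfies $\Pr(T_\varepsilon=\tau_\varepsilon)\to1$ whenever $\bar\tau$ stays away from the integers. This condition plays the role of the hypothesis $\xi_k\ne\varepsilon$ in \cite[Theorem~1.2]{PMPP}. For an unpredictable halting time, no deterministic guess is within a bounded error with probability tending to one. On square problems we set
\[
K_d=d^{2-\delta}\ \text{ for GD},\qquad K_d=d^{2/3-\delta}\ \text{ for Nesterov's method}.
\]

\begin{theorem}[Halting time universality up to the horizon]\label{thm:horizon}
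In each of the first six rows of Table~\ref{tab:main} the following hold.
\begin{enumerate}
\item If $\tau=o(k_*)$, the halting time is predictable.
\item If $\liminf\tau/k_*>0$, and $\tau\le K_d$ in the square case, it is unpredictable.
\end{enumerate}
In the last row it is predictable if $\tau\le d^{2/3-\delta}$, and unpredictable if $\tau/(d^{2/3}\log d)\to\infty$.
\end{theorem}

We deduce this from two limit theorems. On square problems, a single formula covers the deterministic regime, the ties, the transition, and the Gaussian regime. Put $\ell=1$ if $\widetilde R>0$ and $\ell=2$ if $\widetilde R=0$.

\begin{theorem}[Limit laws, square problems]\label{thm:square}
Let $n=d$.
\begin{enumerate}
\item For GD and Nesterov's method, if $\tau\le K_d$ and $s$ is as in Table~\ref{tab:main}, then
\[
\sup_{j\in\mathbb Z}\Big|\Pr(T_\varepsilon\le j)-\Phi\Big(\frac{j-\bar\tau}{s}\Big)\Big|\to0 .
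\]
\item For GD, if $\varepsilon\le d^{-2\ell-1-\delta}$, then for every $y>0$,
\[
\Pr\Big(T_\varepsilon\le y\,d^2\log\frac1{\varepsilon d^{2\ell+1}}\Big)\to e^{-1/y-\sqrt{2/y}} .
\]
\end{enumerate}
\end{theorem}

On rectangular problems let $\kappa=\lambda^+/\lambda^-$, and let $\kappa_\bH$ be the ratio of the extreme nonzero eigenvalues of $\bH$. Each method has a linear rate $\zeta(\kappa)$, and the momentum methods have a parameter $a(\kappa)$; both are listed in Table~\ref{tab:poly}. We write $\zeta,a$ for their values at $\kappa$ and $\zeta_\bH,a_\bH$ for their values at $\kappa_\bH$, and we put $m_k=e^{k\zeta}\xi_k$.

\begin{theorem}[Limit laws, rectangular problems]\label{thm:rect}
Let the problem be rectangular.
\begin{enumerate}
\item The halting time is predictable if $\tau=o(k_*)$ for the momentum methods, and if $\tau\le d^{2/3-\delta}$ for GD.
\item Let $N_-,N_+$ be independent standard normals, independent of $\bA$. Put $W=w(\lambda^-)N_-^2$ for Nesterov's method and $W=w(\lambda^-)N_-^2+w(\lambda^+)N_+^2$ for Polyak's. If $\liminf\tau/k_*>0$, then
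\[
\sup_{j\in\mathbb Z}\Big|\Pr(T_\varepsilon\le j)-\Pr\Big(\frac{\zeta\bar\tau+\log(1+\vartheta W)}{\zeta_\bH}\le j\Big)\Big|\to0,\qquad \vartheta=\frac{a^2\tau^2}{d\,m_\tau}.
\]
If also $\tau=o(d^{2/3})$, then $\zeta_\bH$ may be replaced by $\zeta$.
\item For all three methods, if $\tau/(d^{2/3}\log d)\to\infty$, then
\[
d^{2/3}\Big(\frac{T_\varepsilon}{\tau}-1\Big)=-\frac{\zeta'(\kappa)}{\zeta(\kappa)}\,d^{2/3}(\kappa_\bH-\kappa)+o_P(1).
\]
The right side is tight and has no constant subsequential limit.
\end{enumerate}
\end{theorem}

\subsection{Comparison between fixed and vanishing tolerance}

Three mechanisms end predictability, and none of them is visible at a fixed tolerance. On square problems the gradient is still concentrated at the horizon, but its fluctuations overtake the progress made in one step. For GD on rectangular problems, the fluctuations of the condition number accumulate over the iterations.

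The third mechanism is specific to momentum. The optimal tuning gives the recurrence a double root at an extreme eigenvalue, which multiplies that eigenvalue's contribution by a factor of order $k^2$. Beyond the horizon, one or two eigenvalues outweigh all the others together. For $k_*\ll k\ll d^{2/3}$, the average-case rates of \cite[Table~2]{PMPP} therefore underestimate the gradient by a diverging factor (Proposition~\ref{prop:rect}).

Our hypotheses on $\bA$ are stronger than those of \cite{PMPP}, which assumes only that the spectrum converges, without a rate. Proposition~\ref{prop:any} holds for every matrix, but the four theorems are proved for isotropic features with light tails. We obtain no limit law in three ranges: Nesterov's method on square problems beyond $d^{2/3-\delta}$ iterations, GD on square problems at $d^{2+o(1)}$ iterations, and GD on rectangular problems between $d^{2/3-\delta}$ and order $d^{2/3}\log d$ iterations. Only the last gap affects the location of a horizon.

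\paragraph{Related work.} Average-case analysis through residual polynomials is developed in \cite{PS,PMPP}. Cunha et al.\ \cite{Cunha} showed that the resulting rates depend only on the behavior of the spectral density at its edges. Deift and Trogdon \cite{DTcg} proved that the conjugate gradient method is almost deterministic on Wishart matrices. Paquette and Trogdon \cite{PT} proved universality and a central limit theorem for its residuals after a fixed number of steps, and pointed to vanishing tolerances as an open problem.

The closest result with a growing number of steps is that of Ding and Trogdon \cite{DingT}. They obtain asymptotics and Gaussian fluctuations for Lanczos and conjugate gradients for up to $d^{1/6-\delta}$ steps, on a class of spiked covariance models wider than ours. On isotropic features, Theorem~\ref{thm:unif} gives concentration for every method up to the optimal exponent $1/3$. Limiting dynamics for nonlinear first-order methods are studied in \cite{Dandi,Gorini}, and \cite{Sarkar} bounds the mean iteration count of GD on Gaussian designs. To our knowledge, the horizons in Table~\ref{tab:main} and the laws at these horizons are new.

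Limit laws for halting times at very small tolerances, where the extreme eigenvalues decide everything, were proved for eigenvalue algorithms by Deift and Trogdon \cite{DTeig}; see also \cite{Yu} for hitting times in the spherical spin glass. From \cite{DTeig} we borrow the combined use of rigidity, edge universality and the asymptotic normality of eigenvector projections. The last parts of Theorems~\ref{thm:square} and~\ref{thm:rect} are in the spirit of that paper. The transient growth caused by a double root is well known for the heavy-ball method \cite{DKP}, and the control of a Gram matrix by a Christoffel function is standard in approximation theory \cite{CDL}.

Section~\ref{sec:setting} states the assumptions and the random matrix results we quote. Section~\ref{sec:poly} describes the residual polynomials. Section~\ref{sec:halting} proves Theorems~\ref{thm:unif}, \ref{thm:square} and~\ref{thm:rect}, and Section~\ref{sec:horizon} derives Theorem~\ref{thm:horizon}. The integrals are computed in the appendix.

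\section{Problem setting}\label{sec:setting}

\subsection{Assumptions on the data and the initialization}

\begin{assumption}[Initialization, signal, and noise]\label{as:vec}
The objects $\xx_0-\widetilde\xx$, $\bm\eta$ and $\bA$ are independent. For fixed $R>0$ and $\widetilde R\ge0$ we have $\xx_0-\widetilde\xx=R\zz'/\sqrt d$ and $\bm\eta=\widetilde R\zz''$, where the entries of $\zz=(\zz',\zz'')$ are independent, with mean $0$, variance $1$ and uniformly bounded fourth moments.
\end{assumption}

These are the moment conditions of \cite[Assumption~1]{PMPP}.

\begin{assumption}[Data matrix]\label{as:mat}
The entries of $\bA$ are i.i.d.\ from a fixed real law with mean $0$, variance $1$, and $\Pr(|A_{11}|>x)\le\theta^{-1}e^{-x^\theta}$ for some $\theta>0$ and all $x>1$. The problem is square or rectangular.
\end{assumption}

\subsection{Tools from random matrix theory}

Let $N=\min(n,d)$. Write the singular value decomposition as $\bA/\sqrt n=\sum_{i=1}^N\sqrt{\lambda_i}\,\uu_i\vv_i^T$, with $\lambda_1\le\dots\le\lambda_N$, and let $\mu_\bH$ be the empirical spectral measure of $\bH$. We rescale the spectrum to $[0,1]$ by
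\[
t_i=\frac{\lambda_i}{\lambda_N}\ \ \text{(square)},\qquad t_i=\frac{\lambda_i-\lambda_1}{\lambda_N-\lambda_1}\ \ \text{(rectangular)},\qquad \nu_\bH=\frac1d\sum_{i=1}^N\delta_{t_i}.
\]
Let $\nu$ be the image of $\mu|_{(0,\infty)}$ under $\lambda\mapsto(\lambda-\lambda^-)/(\lambda^+-\lambda^-)$. Both $\nu$ and $\nu_\bH$ have mass $N/d$. The density of $\nu$ equals $\frac2\pi\sqrt{(1-t)/t}$ in the square case, and is $\asymp\sqrt{t(1-t)}$ in the rectangular case. The law of $\bA$ enters our proofs only through the following known facts.

\begin{lemma}[Spectrum of isotropic features]\label{lem:rmt}
For every $\gamma>0$, with probability tending to one, $\lambda_1>0$ and:
\begin{enumerate}
\item[(a)] $\sup_x|\mu_\bH[0,x]-\mu[0,x]|\le d^{-1+\gamma}$ and $|\lambda_1-\lambda^-|+|\lambda_N-\lambda^+|\le d^{-2/3+\gamma}$;
\item[(b)] in the square case, $\sum_{i:\,t_i\le t}\big(\uu_i(\alpha)^2+\vv_i(\alpha)^2\big)\lesssim\sqrt t+d^{-1+\gamma}$ for all $t\in[0,1]$ and all coordinates $\alpha$;
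\item[(c)] all entries of $\uu_1,\vv_1,\uu_N,\vv_N$ are at most $d^{-1/4}$ in absolute value;
\item[(d)] in the rectangular case, $\min(t_2,1-t_{N-1})\ge d^{-2/3-\gamma}$.
\end{enumerate}
The following limits also hold.
\begin{enumerate}
\item[(e)] For a constant $c_0>0$, the variable $c_0d^{2/3}(\lambda^+)^{-2/3}(\lambda_N-\lambda^+)$ converges to the real Tracy--Widom law. In the rectangular case so does $c_0d^{2/3}(\lambda^-)^{-2/3}(\lambda^--\lambda_1)$, with the same $c_0$.
\item[(f)] In the square case, $\Pr(d^2\lambda_1\ge x)\to e^{-x/2-\sqrt x}$ for $x>0$.
\end{enumerate}
\end{lemma}

Part (a) is eigenvalue rigidity \cite[Theorem~2.10]{BEKYY}, completed at the hard edge by \cite[(1.13)]{AEK}. For (b), apply \cite[Theorem~1.1]{AEK} to the symmetric matrix with off-diagonal blocks $\bA/\sqrt n$ and $\bA^T/\sqrt n$. Its resolvent has bounded diagonal at $\mathrm i y$ for dyadic $y\in[d^{-1+\gamma},10]$, so each coordinate gives spectral mass $O(y)$ to $[-y,y]$. Part (f) is due to Edelman \cite{Edelman} and Tao and Vu \cite[Theorem~1.3]{TV}. Part (c) is \cite[Theorem~2.8]{BEKYY}, except at the hard edge, where it follows from (b) and (f). In the rectangular case, (d) and (e) follow from the convergence of the extreme eigenvalues at each edge to the distinct first points of the Airy process \cite{PY}, \cite[Theorem~2]{DTeig}. For (e) in the square case see \cite{DY}.

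\begin{lemma}[Comparison of spectral measures]\label{lem:comp}
For every $\gamma>0$, with probability tending to one, all Lipschitz functions $\varphi$ on $[0,1]$ satisfy
\begin{equation}\label{eq:comp}
\Big|\int\varphi\dif\nu_\bH-\int\varphi\dif\nu\Big|\le d^\gamma\int_0^1|\varphi'(t)|\Big(d^{-1}+d^{-2/3}\sqrt{t(1-t)}\Big)\dif t .
\end{equation}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:rmt}(a) with $\gamma/2$, and put $\Delta=d^{-2/3+\gamma/2}$. The preimages of $t$ under the random and the deterministic rescaling differ by $O(\Delta)$, and by $O(\Delta t)$ in the square case. The $\mu$-mass between them is $O(\Delta\sqrt{t(1-t)}+\Delta^{3/2})$. Hence $|\nu_\bH[0,t]-\nu[0,t]|\le d^\gamma(d^{-1}+d^{-2/3}\sqrt{t(1-t)})$ for large $d$. Integrate by parts.
\end{proof}

Fix $\gamma=\delta/100$. Let $\mathcal S$ be the event on which $\lambda_1>0$, (a)--(d) and \eqref{eq:comp} hold, so that $\Pr(\mathcal S)\to1$. Conditional estimates below are made on $\mathcal S$. Conditional limits hold along every sequence of matrices in $\mathcal S$, and hence uniformly on $\mathcal S$.

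\section{From first-order methods to polynomials}\label{sec:poly}

We have $\bg=\bH(\xx_0-\widetilde\xx)-\bA^T\bm\eta/n$. The vectors
\[
\yy_i=w(\lambda_i)^{-1/2}\big(R\lambda_i\vv_i,\ -\widetilde R\sqrt{r\lambda_i}\,\uu_i\big)\in\mathbb R^{d+n}
\]
are orthonormal, and $\langle\vv_i,\bg\rangle=\sqrt{w(\lambda_i)/d}\;Z_i$ with $Z_i=\langle\yy_i,\zz\rangle$. Indices with $\lambda_i=0$, if any, are omitted. Therefore
\begin{equation}\label{eq:rep}
\|P(\bH)\bg\|^2=\frac1d\sum_{i=1}^Nw(\lambda_i)P(\lambda_i)^2Z_i^2 .
\end{equation}
We abbreviate $G_k=\|\nabla f(\xx_k)\|^2$.

\begin{lemma}[Quadratic forms]\label{lem:quad}
Let the real numbers $c_i$ be functions of $\bA$, and let $Q=\sum_ic_iZ_i^2$.
\begin{enumerate}
\item[(a)] $\EA Q=\sum_ic_i$ and $\VA Q\lesssim\sum_ic_i^2$.
\item[(b)] If $\max_ic_i^2+\sum_\alpha\big(\sum_ic_i\yy_i(\alpha)^2\big)^2=o\big(\sum_ic_i^2\big)$, then given $\bA$, the variable $(Q-\EA Q)/(2\sum_ic_i^2)^{1/2}$ is asymptotically standard normal.
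\item[(c)] Given $\bA\in\mathcal S$, the pair $(Z_1,Z_N)$ is asymptotically standard normal in $\mathbb R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Q=\zz^T\bB\zz$ with $\bB=\sum_ic_i\yy_i\yy_i^T$. Its variance is $2\|\bB\|_F^2+\sum_\alpha(\EE z_\alpha^4-3)B_{\alpha\alpha}^2$, which gives (a). In (b), the diagonal part of $Q$ has negligible variance. The off-diagonal part of $\bB$ has Frobenius norm $\sim\|\bB\|_F$ and operator norm at most $2\max|c_i|=o(\|\bB\|_F)$. A quadratic form with zero diagonal in independent standardized variables with bounded fourth moments is asymptotically normal when its operator norm is negligible against its Frobenius norm \cite[Theorem~5.2]{deJong}. Part (c) follows from Lyapunov's theorem and Lemma~\ref{lem:rmt}(c).
\end{proof}

In particular $G_0=O_P(1)$ and $Z_1^{-2}=O_P(1)$.

\subsection{Examples of residual polynomials}\label{sec:examples}

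Gradient descent uses the step $1/\lambda_N$. Nesterov's method uses the same step, with momentum $k/(k+3)$ on square problems and $(\sqrt{\kappa_\bH}-1)/(\sqrt{\kappa_\bH}+1)$ on rectangular ones. Polyak's method uses the square of the latter momentum and the step $4/(\sqrt{\lambda_1}+\sqrt{\lambda_N})^2$, after a first gradient step of size $2/(\lambda_1+\lambda_N)$. Their polynomials are derived in \cite[Section~3.1 and Appendix~A]{PMPP}. We rewrite them in the variable $t$. Below, $\sT_k$ and $\sU_k$ are the Chebyshev polynomials and $\sL_k$ is the Legendre polynomial.

\paragraph{Square problems.} Here $P_k(\lambda_i)=p_k(t_i)$. For GD, $p_k(t)=(1-t)^k$. For Nesterov's method, the formula in \cite{PMPP} and the identity $(1-v^2)\sL_k'=(k+1)(v\sL_k-\sL_{k+1})$ give, for $k\ge1$,
\begin{equation}\label{eq:nest}
p_k(t)=v^{k+1}\phi_k(v),\qquad v=\sqrt{1-t},\qquad \phi_k=\frac{2\sL_k'}{k(k+1)} .
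\end{equation}
We put
\[
h_k(t)=w(4t)p_k(t)^2,\qquad \sigma_k^2=\frac2d\int h_k^2\dif\nu ,
\]
so that $\xi_k=\int h_k\dif\nu$. As $t\to0$ we have $w(4t)\sim w_0t^\ell$, where $w_0=4\widetilde R^2$ if $\ell=1$ and $w_0=16R^2$ if $\ell=2$.

\paragraph{Rectangular problems.} Here $P_k(\lambda_i)^2=e^{-k\zeta_\bH}F_k(t_i;a_\bH)$, with $F_k$ as in Table~\ref{tab:poly}. With $\bar w(t)=w(\lambda^-+(\lambda^+-\lambda^-)t)$, this gives
\begin{equation}\label{eq:S}
G_k=e^{-k\zeta_\bH}S_k,\qquad S_k=\frac1d\sum_{i=1}^Nw(\lambda_i)F_k(t_i;a_\bH)Z_i^2,\qquad m_k=\int\bar w\,F_k(\cdot\,;a)\dif\nu .
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\toprule
\textbf{Method}&$\zeta(\kappa)$&$a(\kappa)$&$F_k(t;a)$&$b$\\
\midrule
GD&$-2\log(1-\kappa^{-1})$&&$(1-t)^{2k}$&$3/2$\\
Nesterov&$-2\log(1-\kappa^{-1/2})$&$\kappa^{-1/2}$&$(1-t)^k\,\sC_k(\sqrt{1-t})^2$&$1/2$\\
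Polyak&$2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$&$\frac{2\sqrt\kappa}{1+\kappa}$&$\sC_k(1-2t)^2$&$0$\\
\bottomrule
\end{tabular}
\caption{\textbf{Residual polynomials on rectangular problems.} Here $\sC_k=(1-a)\sT_k+a\sU_k$, and $b$ is the decay exponent of $m_k$.}
\label{tab:poly}
\end{table}

\subsection{Estimates for residual polynomials}

The next three lemmas are deterministic. They are proved in Appendix~\ref{app}.

\begin{lemma}[Nesterov's polynomials]\label{lem:nest}
For $p_k$ as in \eqref{eq:nest}, $k\ge1$ and $t\in[0,1]$,
\[
|p_k|\lesssim\frac{e^{-kt/2}}{(1+k\sqrt t)^{3/2}},\qquad |tp_k'|+k|p_{k+1}-p_k|\lesssim\frac{e^{-kt/2}}{(1+k\sqrt t)^{1/2}} .
\]
\end{lemma}

\begin{lemma}[Rates, square problems]\label{lem:sq}
As $k\to\infty$ we have $\xi_k-\xi_{k+1}\sim q\,\xi_k/k$, with $q$ and the following asymptotic equivalents:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{llll}
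&\xi_k/w_0&\int h_k^2\dif\nu/w_0^2&q\\\hline
\text{GD}&\frac2\pi\Gamma(\ell+\frac12)(2k)^{-\ell-1/2}&\frac2\pi\Gamma(2\ell+\frac12)(4k)^{-2\ell-1/2}&\ell+\frac12\\
\text{Nesterov, }\ell=1&8\pi^{-2}k^{-3}\log k&64\pi^{-1}\mathcal Jk^{-5}&3\\
\text{Nesterov, }\ell=2&8\pi^{-2}k^{-4}&6\sqrt2\,\pi^{-5/2}k^{-15/2}&4
\end{array}
\]
In particular $\tau\sigma_\tau/(q\xi_\tau)\sim s$, with $s$ as in Table~\ref{tab:main}.
\end{lemma}

The first column appears in \cite[Table~1]{PMPP}, except that our constant for Nesterov's method with noise is twice the one printed there.

\begin{lemma}[Rates, rectangular problems]\label{lem:re}
Uniformly for $r$ in compact subsets of $(0,\infty)\setminus\{1\}$, the sequence $k^bm_k$ converges to a positive continuous function of $r$, and $m_k\asymp k^{-b}$ for $k\ge1$.
\end{lemma}

\section{Halting time at vanishing tolerance}\label{sec:halting}

\subsection{Uniform concentration of the gradient}

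We begin with an estimate that needs no assumption on the matrix. In this subsection, suprema over $P$ run over the nonzero polynomials of degree at most $k$.

\begin{proposition}[Arbitrary data matrix]\label{prop:any}
Suppose only that Assumption~\ref{as:vec} holds. Define $\xi(P)$ using any measure $\mu$ with compact infinite support in $[0,\infty)$, and let $\mathcal K(\lambda)=\sup_Pw(\lambda)P(\lambda)^2/\xi(P)$. For every $\bA$,
\[
\EA\sup_P\bigg|\frac{\|P(\bH)\bg\|^2-\int wP^2\dif\mu_\bH}{\xi(P)}\bigg|^2\lesssim\frac1d\int\mathcal K^2\dif\mu_\bH .
\]
\end{proposition}

\begin{proof}
Let $\pi_0,\dots,\pi_k$ be the orthonormal polynomials of $w\dif\mu$, so that $\mathcal K=w\sum_j\pi_j^2$. By \eqref{eq:rep}, the supremum is the squared operator norm of the matrix
\[
\Gamma_{jl}=\frac1d\sum_iw(\lambda_i)\pi_j(\lambda_i)\pi_l(\lambda_i)(Z_i^2-1).
\]
Lemma~\ref{lem:quad}(a), applied to each entry, gives $\EA\sum_{j,l}\Gamma_{jl}^2\lesssim d^{-2}\sum_i\mathcal K(\lambda_i)^2$.
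\end{proof}

For fixed $k$, the right side tends to zero under the assumptions of \cite{PMPP}. When $\mu$ has infinite support, this already makes their concentration theorem uniform over all methods.

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
\emph{Upper bound.} In the rectangular case let $x$ be the increasing affine function of $\lambda$ that maps $[\lambda^-,\lambda^+]$ onto $[-1,1]$. In the square case let $x=\sqrt\lambda/2$. In both cases $\mu|_{(0,\infty)}$ has density $\lesssim\sqrt{1-x^2}$ in the variable $x$, and
\[
wP^2=\chi\,(Q_1^2+Q_2^2),\qquad \int_{-1}^1(Q_1^2+Q_2^2)\sqrt{1-x^2}\dif x\lesssim\xi(P),
\]
where $Q_1,Q_2$ are polynomials in $x$ of degree at most $2k+2$, and $\chi,\chi'$ are bounded on $[-2,2]$. Indeed, take $\chi=w$, $Q_1=P$, $Q_2=0$ in the rectangular case, and $\chi=1$, $Q_1=4Rx^2P(4x^2)$, $Q_2=2\widetilde RxP(4x^2)$ in the square case.

By Lemma~\ref{lem:rmt}(a), all nonzero eigenvalues have $x\in I=[-1-k^{-2},1+k^{-2}]$. Put $\varpi(x)=\sqrt{(1-x^2)_+}+1/k$. For $j\le2k+2$ and $x\in I$,
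\[
|\sU_j(x)|\lesssim1/\varpi,\qquad|\sU_j'(x)|\lesssim k/\varpi^2 .
\]
On $[-1,1]$ this follows from $\sU_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$ together with $|\sU_j|\le j+1$ and $|\sU_j'|\le(j+1)^3$. It extends to $I$ because, for polynomials of these degrees, the supremum on $I$ is at most $\sT_{2k+2}(1+k^{-2})\lesssim1$ times the supremum on $[-1,1]$.

Expand $Q_1$ and $Q_2$ in the $\sU_j$ and apply the Cauchy--Schwarz inequality. On $I$ we obtain
\[
\mathcal K\lesssim k\varpi^{-2},\qquad|\partial_x(wP^2)|\lesssim k^2\varpi^{-3}\,\xi(P).
\]
Note that $\int_I\varpi^{-3}\dif x\lesssim k$ and that $\varpi^{-4}$ has total variation $O(k^4)$. Integration by parts and Lemma~\ref{lem:rmt}(a) now give
\[
\sup_P\Big|\frac{\int wP^2\dif\mu_\bH}{\xi(P)}-1\Big|\lesssim k^3d^{-1+\gamma}\le\sqrt{k^3/d},\qquad
\int\mathcal K^2\dif\mu_\bH\lesssim k^2\big(k+k^4d^{-1+\gamma}\big)\lesssim k^3 .
\]
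Proposition~\ref{prop:any} and Markov's inequality finish the upper bound.

\emph{Lower bound.} Now let $x$ be the affine variable in both cases, and let $P=\sum_{j\le k}(j+1)\sU_j(x)$. At $\lambda=0$ we have $x\le-1$, so the terms alternate in sign and strictly increase in size. Thus $P(0)\neq0$. The polynomial $P/P(0)$ is a residual polynomial: take $k-1$ gradient steps of unit size, and then a suitable combination of the $k$ gradients.

Since $w\dif\mu\lesssim\sqrt{1-x^2}\dif x$, we have $\xi(P)\lesssim k^3$. On the event $\lambda_N\ge\lambda^+$ we have $P(\lambda_N)\ge\sum_{j\le k}(j+1)^2$, so \eqref{eq:rep} gives $\|P(\bH)\bg\|^2/\xi(P)\ge ck^3Z_N^2/d$. This event has probability bounded below by Lemma~\ref{lem:rmt}(e), and Lemma~\ref{lem:quad}(c) concludes.
\end{proof}

\subsection{Halting time becomes Gaussian on square problems}

The event $\{T_\varepsilon\le j\}$ equals $\{\min_{1\le k\le j}G_k\le\varepsilon\}$. Nesterov's method is not monotone, so we need a limit theorem for this running minimum.

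\begin{proposition}[Fluctuations of the smallest gradient]\label{prop:sq}
Let $n=d$, and let $j=j_d\to\infty$ with $j\le2K_d$. Then $(G_j-\xi_j)/\sigma_j$ and $(\min_{1\le k\le j}G_k-\xi_j)/\sigma_j$ are asymptotically standard normal.
\end{proposition}

\begin{proof}
Put $\widetilde G_k=d^{-1}\sum_ih_k(t_i)Z_i^2$. Since $w(\lambda_Nt)/w(4t)=1+O(d^{-2/3+\gamma})$ uniformly in $t$, we have $G_k=(1+O(d^{-2/3+\gamma}))\widetilde G_k$ uniformly in $k$. Also $\sigma_j\ge\xi_j/\sqrt d$ by the Cauchy--Schwarz inequality. So it suffices to treat $\widetilde G$.

\emph{Step 1: the conditional mean.} For GD, $|h_k'|\lesssim t^{\ell-1}e^{-ckt}$. For Nesterov's method, Lemma~\ref{lem:nest} gives
\[
h_k\lesssim t^\ell e^{-kt}(1+k\sqrt t)^{-3},\qquad|h_k'|\lesssim t^{\ell-1}e^{-kt}(1+k\sqrt t)^{-2}.
\]
Hence $\int_0^1|h_k'|\dif t\lesssim V_0$, $\int_0^1|h_k'|\sqrt t\dif t\lesssim V_1$ and $h_k\lesssim h_k^*$, with the values below. The last column comes from Lemma~\ref{lem:sq}.
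\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lllll}
&V_0&V_1&h_k^*(t)&\text{order of }\sqrt d\,\sigma_k\\\hline
\text{GD}&k^{-\ell}&k^{-\ell-1/2}&k^{-\ell}e^{-ckt}&k^{-\ell-1/4}\\
\text{Nesterov, }\ell=1&k^{-2}\log(2k)&k^{-5/2}&k^{-2}(1+k\sqrt t)^{-1}&k^{-5/2}\\
\text{Nesterov, }\ell=2&k^{-3}&k^{-7/2}&k^{-7/2}e^{-ckt}&k^{-15/4}
\end{array}
\]
In the three rows, $(V_0/d+d^{-2/3}V_1)/\sigma_k$ is of order
\[
\frac{k^{1/4}}{d^{1/2}}+\frac{k^{-1/4}}{d^{1/6}},\qquad\frac{k^{1/2}\log(2k)}{d^{1/2}}+\frac1{d^{1/6}},\qquad\frac{k^{3/4}}{d^{1/2}}+\frac{k^{1/4}}{d^{1/6}} .
\]
Each is $O(d^{-\delta/4})$ for $k\le2K_d$. By \eqref{eq:comp},
\begin{equation}\label{eq:bias}
|\EA\widetilde G_k-\xi_k|\lesssim d^\gamma\big(V_0/d+d^{-2/3}V_1\big)\lesssim d^{-\delta/5}\sigma_k,\qquad1\le k\le2K_d .
\end{equation}

\emph{Step 2: normality at time $j$.} We apply Lemma~\ref{lem:quad}(b) with $c_i=h_j(t_i)/d$. Since $h_j^*(0)\lesssim V_0$, \eqref{eq:bias} gives $\max_ic_i=o(\sigma_j)$. Applying \eqref{eq:comp} to $h_j^2$ gives
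\[
2\sum_ic_i^2=\sigma_j^2+O\big((V_0/d)\,d^{-\delta/5}\sigma_j\big)\sim\sigma_j^2 .
\]
The function $h_j^*$ is decreasing, and $\int_0^1h_j^*t^{-1/2}\dif t\lesssim\xi_j$ in each row. Every coordinate of $\yy_i$ is at most the corresponding coordinate of $\vv_i$ or $\uu_i$ in absolute value. So Lemma~\ref{lem:rmt}(b) gives, for each $\alpha$,
\[
\sum_ic_i\yy_i(\alpha)^2\lesssim d^{-1}\big(\xi_j+d^{-1+\gamma}h_j^*(0)\big)\lesssim d^{-1}(\xi_j+\sigma_j).
\]
The sum of the squares over $\alpha$ is $O((\xi_j+\sigma_j)^2/d)$. This is $o(\sigma_j^2)$, because $\xi_j^2=o(\int h_j^2\dif\nu)$ by Lemma~\ref{lem:sq}. Together with \eqref{eq:bias}, this shows that $(\widetilde G_j-\xi_j)/\sigma_j$ is asymptotically standard normal. For GD the sequence $\widetilde G_k$ is nonincreasing, and the proof is complete.

\emph{Step 3: the running minimum for Nesterov's method.} Let $M_k=\widetilde G_k-\EA\widetilde G_k$. By Lemma~\ref{lem:nest},
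\[
|h_{k+1}-h_k|\lesssim k^{-1}t^\ell e^{-kt}(1+k\sqrt t)^{-2}\lesssim k^{-\ell-2}e^{-kt/2}.
\]
By \eqref{eq:comp}, $\int e^{-kt}\dif\nu_\bH\lesssim k^{-1/2}$ for $k\le j$. Lemma~\ref{lem:quad}(a) then gives $\EA|M_{k+1}-M_k|\lesssim d^{-1/2}k^{-\ell-9/4}$. By Lemma~\ref{lem:sq} there is a fixed $k_0$ such that $\xi_k-\xi_{k+1}\ge ck^{-\ell-3}$ for $k\ge k_0$. Therefore
\[
\EA|M_{k+1}-M_k|\lesssim k^{3/4}d^{-1/2}(\xi_k-\xi_{k+1})\lesssim d^{-3\delta/4}(\xi_k-\xi_{k+1}),\qquad k_0\le k<j .
\]
Define $Y=\sum_{k=k_0}^{j-1}|M_{k+1}-M_k|/(\xi_k-\xi_j)$. Using $1-u\le\log(1/u)$ and telescoping,
\[
\EA Y\lesssim d^{-3\delta/4}\sum_{k=k_0}^{j-1}\frac{\xi_k-\xi_{k+1}}{\xi_k-\xi_j}\le d^{-3\delta/4}\Big(1+\log\frac{\xi_{k_0}}{\xi_{j-1}-\xi_j}\Big)\lesssim d^{-3\delta/4}\log d .
\]
So $Y=o_P(1)$. Since $\xi_k$ decreases from $k_0$ on, $|M_k-M_j|\le Y(\xi_k-\xi_j)$ for all $k_0\le k\le j$.

Next, $\sigma_k\lesssim\sigma_j+(\xi_k-\xi_j)$ in this range. Indeed $\sigma_k\lesssim\sigma_j$ if $k\ge j/2$, and $\sigma_k\lesssim\xi_k\lesssim\xi_k-\xi_j$ otherwise. With \eqref{eq:bias} we obtain, simultaneously for $k_0\le k\le j$,
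\[
\widetilde G_k-\widetilde G_j\ge\big(1-Y-Cd^{-\delta/5}\big)(\xi_k-\xi_j)-Cd^{-\delta/5}\sigma_j .
\]
For the finitely many $k<k_0$ we have $\widetilde G_k\to\xi_k>0$ in probability, whereas $\widetilde G_j\to0$. Hence $\min_{1\le k\le j}\widetilde G_k=\widetilde G_j+o_P(\sigma_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
\emph{Part 1.} Let $j\sim\tau$. By Proposition~\ref{prop:sq}, $\Pr(T_\varepsilon\le j)=\Phi((\varepsilon-\xi_j)/\sigma_j)+o(1)$. The piecewise linear interpolation of $k\mapsto\log\xi_k$ equals $\log\varepsilon$ at $\bar\tau$. By Lemma~\ref{lem:sq}, its slope between $j$ and $\bar\tau$ is $-(1+o(1))q/\tau$. Therefore
\[
\frac{\varepsilon-\xi_j}{\sigma_j}=(1+o(1))\frac{q\,\xi_\tau}{\tau\sigma_\tau}(j-\bar\tau)=(1+o(1))\frac{j-\bar\tau}s .
\]
Since $\Phi((1+o(1))x)-\Phi(x)\to0$ uniformly in $x$, the claim holds along every sequence $j\sim\tau$. It thus holds uniformly on any window $|j-\tau|\le D_d$ with $D_d=o(\tau)$. As $s=o(\tau)$, we may choose $D_d/(1+s)\to\infty$. The remaining $j$ then follow by monotonicity in $j$.

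\emph{Part 2.} Put $D=\log(1/(\varepsilon d^{2\ell+1}))\ge\delta\log d$ and $k=\lfloor yd^2D\rfloor$. For small $\eta>0$ let $k_1=\lfloor d^{2-\eta}\rfloor$. By \eqref{eq:rep},
\[
d^{-1}w(\lambda_1)Z_1^2\,(1-t_1)^{2k}\le G_k\le(1-t_1)^{2(k-k_1)}G_{k_1}.
\]
By Lemmas~\ref{lem:rmt}(f) and~\ref{lem:quad}(c), $\log(d^{-1}w(\lambda_1)Z_1^2)=-(2\ell+1)\log d+O_P(1)$. Proposition~\ref{prop:sq}, with $\eta$ in place of $\delta$, gives $G_{k_1}=O_P(d^{-(2-\eta)(\ell+1/2)})$. Since $\eta$ is arbitrary and $t_1=(1+o_P(1))\lambda_1/4$, we get
\[
D^{-1}\log(G_k/\varepsilon)=1-yd^2\lambda_1/2+o_P(1).
\]
As $G_k$ is monotone, $\Pr(T_\varepsilon\le k)=\Pr(d^2\lambda_1\ge2/y)+o(1)$, and Lemma~\ref{lem:rmt}(f) concludes.
\end{proof}

\subsection{Extreme eigenvalues delay momentum on rectangular problems}

For all three methods, $0\le F_k(t)\le F_k(0)$ on $[0,1]$. Moreover $F_k(0)=1$ for GD, and $F_k(0)=(1+ak)^2$ with $0<a\le1$ for the momentum methods. Hence
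\begin{equation}\label{eq:crude}
d^{-1}w(\lambda_1)Z_1^2\,F_k(0;a_\bH)\le S_k\le G_0\,F_k(0;a_\bH).
\end{equation}
For $k\ge1$ we have $F_k(1)=0$ for Nesterov's method and $F_k(1)=F_k(0)$ for Polyak's. Accordingly, put $W_\bH=w(\lambda_1)Z_1^2$ for the former and $W_\bH=w(\lambda_1)Z_1^2+w(\lambda_N)Z_N^2$ for the latter. Then
\begin{equation}\label{eq:split}
S_k=S_k^\circ+(1+a_\bH k)^2W_\bH/d,
\end{equation}
where $S_k^\circ$ is the part of the sum \eqref{eq:S} with $1<i<N$. By Lemma~\ref{lem:quad}(c), the Kolmogorov distance between the conditional law of $W_\bH$ and the law of $W$ tends to zero. The next estimate has no upper restriction on $k$.

\begin{lemma}[Interior eigenvalues]\label{lem:int}
For both momentum methods and all $k\ge1$,
\[
\EA|S_k^\circ-m_k|\lesssim d^{-1/30}\big(m_k+k^2/d\big).
\]
\end{lemma}

\begin{proof}
Put $\omega=t$ and $E_k=e^{-kt}/\omega$ for Nesterov's method. Put $\omega=t(1-t)$ and $E_k=1/\omega$ for Polyak's. On $(-1,1)$ we have $|\sT_k(y)|+|\sU_k(y)|\lesssim(1-y^2)^{-1/2}$ and $|\sT_k'(y)|+|\sU_k'(y)|\lesssim k/(1-y^2)$. With Lemma~\ref{lem:re}, this gives
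\[
F_k+|\partial_aF_k|\lesssim E_k,\qquad|\partial_tF_k|\lesssim k\omega^{-3/2},\qquad|E_k'|\lesssim\omega^{-2},\qquad\int E_k\dif\nu\lesssim m_k .
\]
Let $t_0=d^{-2/3-\gamma}$. For a function $\varphi$, let $\varphi^\flat$ be the continuous function that agrees with $\varphi$ on $[t_0,1-t_0]$ and is constant on either side. By Lemma~\ref{lem:rmt}(d), $\varphi^\flat(t_i)=\varphi(t_i)$ for $1<i<N$. If $|\varphi|\lesssim1/\omega$, then the indices $1$ and $N$ contribute $O(1/(dt_0))$ to $\int\varphi^\flat\dif\nu_\bH$, and $\int|\varphi^\flat-\varphi|\dif\nu\lesssim\sqrt{t_0}$. Applying \eqref{eq:comp} to $E_k^\flat$ and to $(\bar wF_k)^\flat$ therefore yields
\begin{gather*}
\frac1d\sum_{1<i<N}E_k(t_i)\lesssim m_k+d^{-1/3+2\gamma},\\
\Big|\frac1d\sum_{1<i<N}\bar w(t_i)F_k(t_i;a)-m_k\Big|\lesssim d^{2\gamma}\big(d^{-1/3}+kd^{-2/3}\big).
\end{gather*}
Replacing $\bar w(t_i)$ by $w(\lambda_i)$ and $a$ by $a_\bH$ changes the $i$th term by $O(d^{-2/3+\gamma}E_k(t_i))$. Every coefficient of $S_k^\circ$ is nonnegative and $O(1/(dt_0))$. By Lemma~\ref{lem:quad}(a),
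\begin{gather*}
\EA S_k^\circ\lesssim m_k+d^{-1/3+2\gamma},\qquad
|\EA S_k^\circ-m_k|\lesssim d^{2\gamma}\big(d^{-1/3}+kd^{-2/3}\big),\\
\VA S_k^\circ\lesssim d^{-1/3+\gamma}\,\EA S_k^\circ .
\end{gather*}

Recall that $\gamma<10^{-3}$. Suppose first that $k\le k_*d^{1/50}$. For Nesterov's method this means $k\le d^{0.42}$ and $m_k\ge cd^{-0.21}$. For Polyak's it means $k\le d^{0.52}$ and $m_k\ge c$. In both cases the bias and the standard deviation are $O(d^{-1/30}m_k)$; the largest relative term is $d^{2\gamma+0.63-2/3}$.

If instead $k>k_*d^{1/50}$, then $\EA S_k^\circ+m_k\lesssim k_*^2/d\le d^{-1/25}k^2/d$, which also gives the claim.
\end{proof}

\begin{proposition}[The gradient at large times]\label{prop:rect}
Let the problem be rectangular and let $j=j_d\to\infty$. For all three methods, $\Pr(\min_{1\le k\le j}G_k=G_j)\to1$. For the momentum methods,
\[
G_j=(1+o_P(1))\,e^{-j\zeta_\bH}\big(m_j+a^2j^2W_\bH/d\big).
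\]
For GD, $G_j=(1+o_P(1))e^{-j\zeta_\bH}m_j$ provided that $j\le2d^{2/3-\delta}$.
\end{proposition}

\begin{proof}
For GD, $G_k$ is monotone. We have $\int|(\bar wF_j)'|\dif t\lesssim1$, $\int|(\bar wF_j)'|\sqrt t\dif t\lesssim j^{-1/2}$ and $w(\lambda_i)=(1+O(d^{-2/3+\gamma}))\bar w(t_i)$. By \eqref{eq:comp},
\[
\EA S_j/m_j=1+O\big(d^\gamma(j^{3/2}/d+jd^{-2/3})\big)=1+o(1).
\]
Also $\VA S_j\lesssim m_j/d=o(m_j^2)$. This settles GD.

For the momentum methods put $\widehat S_k=m_k+a^2k^2W_\bH/d$. Both $W_\bH$ and $1/W_\bH$ are $O_P(1)$. Moreover,
\[
|(1+a_\bH k)^2-a^2k^2|/d\lesssim k/d+d^{-2/3+\gamma}k^2/d\lesssim d^{-1/30}(m_k+k^2/d).
\]
So \eqref{eq:split}, Lemma~\ref{lem:int} and a union bound give
\[
\max\big\{|S_k/\widehat S_k-1|:\ k\ge1,\ 0\le j-k\le\log^2d\big\}=o_P(1).
\]
This proves the formula for $G_j$.

By Lemma~\ref{lem:re}, for large $j$ and all $1\le k<j$,
\[
\widehat S_k/\widehat S_j\ge\min(m_k/m_j,\ k^2/j^2)\ge e^{-\zeta(j-k)/2}.
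\]
To see the last inequality, take a small fixed $\eta>0$. The minimum is at least $e^{-\zeta/2}$ if $k\ge(1-\eta)j$, and it is at least $cj^{-2}\ge e^{-\zeta\eta j/2}$ otherwise. Hence, with probability tending to one, $G_k>G_j$ for all $k\ge1$ with $1\le j-k\le\log^2d$. For $j-k>\log^2d$, \eqref{eq:crude} gives
\[
\frac{G_k}{G_j}\ge\frac{e^{\zeta_\bH(j-k)}}{d\,(1+j-k)^2}\cdot\frac{w(\lambda_1)Z_1^2}{G_0},
\]
which tends to infinity in probability, uniformly in such $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
Lemma~\ref{lem:re} gives $\log\varepsilon=-\zeta\bar\tau+\log m_\tau+o(1)$. For the momentum methods it also gives $\vartheta\asymp\tau^{2+b}/d=(\tau/k_*)^{2+b}$. For GD, read $\vartheta W_\bH$ as $0$ below. In the setting of Part~1 or Part~2, Proposition~\ref{prop:rect} shows that for every sequence $j\sim\tau$,
\begin{equation}\label{eq:X}
\Pr(T_\varepsilon\le j)=\Pr\big(X+o_P(1)\le j\big)+o(1),\qquad X=\frac{\zeta\bar\tau+\log(1+\vartheta W_\bH)}{\zeta_\bH}.
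\end{equation}
By Lemma~\ref{lem:rmt}(e), $\zeta_\bH-\zeta=O_P(d^{-2/3})$.

\emph{Part 1.} Here $\vartheta W_\bH=o_P(1)$ and $\tau=o(d^{2/3})$, so $X=\bar\tau+o_P(1)$. Apply \eqref{eq:X} with $j=\lceil\bar\tau+\eta\rceil$ and $j=\lceil\bar\tau-\eta\rceil-1$.

\emph{Part 2.} Here $\vartheta\ge\vartheta_0>0$ for large $d$. The distribution functions of $\log(1+\vartheta W)$, for $\vartheta\ge\vartheta_0$, are uniformly equicontinuous. Indeed, on $\{W\le M\}$, confining this variable to an interval of length $\eta$ confines $W$ to an interval of length at most $(M+1/\vartheta_0)(e^\eta-1)$. Conditioning on $\bA$, we may therefore replace $W_\bH$ by $W$ in \eqref{eq:X} and drop the $o_P(1)$ term. This proves the claim along every sequence $j\sim\tau$. Since $X/\tau\to1$ in probability, the other $j$ follow by monotonicity. If $\tau=o(d^{2/3})$, replacing $\zeta_\bH$ by $\zeta$ changes $X$ by only $o_P(1)$.

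\emph{Part 3.} By \eqref{eq:crude},
\[
d^{-1}w(\lambda_1)Z_1^2\,e^{-k\zeta_\bH}\le G_k\le G_0(1+k)^2e^{-k\zeta_\bH}\qquad\text{for all }k .
\]
Since $\log(1/\varepsilon)=\zeta\tau+O(\log\tau)$, it follows that $T_\varepsilon=\zeta\tau/\zeta_\bH+O_P(\log\tau+\log d)$. The error is $o_P(\tau d^{-2/3})$, and Taylor's formula gives the expansion. Finally, $\zeta'(\kappa)\ne0$, and Lemma~\ref{lem:rmt}(e) gives
\[
c_0d^{2/3}(\kappa_\bH/\kappa-1)=(\lambda^+)^{-1/3}X_++(\lambda^-)^{-1/3}X_-+o_P(1),
\]
where each of $X_\pm$ converges to the Tracy--Widom law. This proves tightness. In any joint subsequential limit the two summands have different finite variances, so their sum is not constant.
\end{proof}

\section{Derivation of the horizons}\label{sec:horizon}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
\emph{Square problems.} The formulas for $s$ show that $s\to0$ if $\tau=o(k_*)$, and that $\liminf s>0$ if $\liminf\tau/k_*>0$. In the first case, Theorem~\ref{thm:square} gives predictability. In the second it gives, for each fixed $M$,
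\[
\sup_j\Pr(|T_\varepsilon-j|\le M)\le2\Phi\big((M+1)/s\big)-1+o(1),
\]
which stays away from $1$.

\emph{Rectangular problems.} Predictability is Part~1 of Theorem~\ref{thm:rect}. For a momentum method with $\vartheta\ge\vartheta_0$, use Part~2 and condition on $\bA\in\mathcal S$. A window of length $2M+1$ for the halting time confines $\log(1+\vartheta W)$ to an interval of length at most some constant $C_M$. Choose $M'$ such that $(1+\vartheta M')/(1+\vartheta)>e^{C_M}$ for all $\vartheta\ge\vartheta_0$. The window then excludes either $\{W\le1\}$ or $\{W\ge M'\}$, and both events have probability bounded below.

For GD with $\tau/(d^{2/3}\log d)\to\infty$, suppose that a bounded window had probability tending to one along a subsequence. Then $d^{2/3}(T_\varepsilon/\tau-1)$ would have a constant subsequential limit, contradicting Part~3.
\end{proof}

The tolerances in Table~\ref{tab:main} are the orders of $\xi_{k_*}$ given by Lemmas~\ref{lem:sq} and~\ref{lem:re}.

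\appendix
\section{Polynomial estimates and average-case integrals}\label{app}

We use classical facts about Jacobi polynomials; note that $\phi_k=P_{k-1}^{(1,1)}/k$. First, $|\sL_k|\le1$ and $|\phi_k|\le1$ on $[-1,1]$. Second, $\phi_k(\cos(x/k))\to2J_1(x)/x$ \cite[Theorem~8.1.1]{Szego}. Third, uniformly for $1/k\le\theta\le\pi/2$ \cite[Theorem~8.21.13]{Szego},
\begin{equation}\label{eq:darboux}
\begin{aligned}
\sL_k(\cos\theta)&=\sqrt{2/\pi}\,(k\sin\theta)^{-1/2}\Big[\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O\big(\tfrac1{k\theta}\big)\Big],\\
\phi_k(\cos\theta)&=\sqrt{8/\pi}\,(k\sin\theta)^{-3/2}\Big[\cos\big((k+\tfrac12)\theta-\tfrac{3\pi}4\big)+O\big(\tfrac1{k\theta}\big)\Big].
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:nest}]
The identity $\sL_{k+1}'=v\sL_k'+(k+1)\sL_k$ and Legendre's equation read
\[
(k+2)\phi_{k+1}=kv\phi_k+2\sL_k,\qquad(1-v^2)\phi_k'=2v\phi_k-2\sL_k .
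\]
Put $\Delta_k=p_{k+1}-p_k$. Substituting in \eqref{eq:nest} gives
\begin{equation}\label{eq:diff}
(k+2)\Delta_k=2v^{k+2}\sL_k(v)-(2+kt)p_k,\qquad 2tp_k'(t)=2v^k\sL_k(v)-\big(2+(k-1)t\big)v^{k-1}\phi_k(v).
\end{equation}
By \eqref{eq:darboux}, $|\sL_k(v)|\lesssim(1+k\sqrt t)^{-1/2}$ and $|\phi_k(v)|\lesssim(1+k\sqrt t)^{-3/2}$. The lemma follows because $v^{k-1}\lesssim e^{-kt/2}$ and $kt\le k\sqrt t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sq}]
For GD, all claims follow from the beta integral $\int t^m(1-t)^k\dif\nu\sim\frac2\pi\Gamma(m+\frac12)k^{-m-1/2}$ and from $\xi_k-\xi_{k+1}=\int(2t-t^2)h_k\dif\nu$.

For Nesterov's method put $I_k^{(m)}=\int t^mp_k^2\dif\nu$, so that $\xi_k=16R^2I_k^{(2)}+4\widetilde R^2I_k^{(1)}$. With $t=\sin^2\theta$ we have $\dif\nu=\frac4\pi\cos^2\theta\dif\theta$ on $[0,\pi/2]$.

\emph{The signal term.} Let $\theta=x/\sqrt k$. For fixed $x>0$, \eqref{eq:darboux} and \eqref{eq:diff} give
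\begin{align*}
k^{3/4}p_k&=\sqrt{8/\pi}\,x^{-3/2}e^{-x^2/2}\cos(\sqrt kx-3\pi/4)+o(1),\\
k^{5/4}\Delta_k&=\sqrt{8/\pi}\,x^{-1/2}e^{-x^2/2}\cos(\sqrt kx-\pi/4)+o(1).
\end{align*}
Lemma~\ref{lem:nest} justifies dominated convergence. By the Riemann--Lebesgue lemma, $\cos^2$ and $\cos^4$ may be replaced by $1/2$ and $3/8$. Hence
\begin{gather*}
k^4I_k^{(2)}\to\frac{16}{\pi^2}\int_0^\infty xe^{-x^2}\dif x=\frac8{\pi^2},\qquad
k^5\int t^2\Delta_k^2\dif\nu\to\frac{16}{\pi^2}\int_0^\infty x^3e^{-x^2}\dif x=\frac8{\pi^2},\\
k^{15/2}\int t^4p_k^4\dif\nu\to\frac{96}{\pi^3}\int_0^\infty x^2e^{-2x^2}\dif x=6\sqrt2\,\pi^{-5/2}.
\end{gather*}

\emph{The noise term.} The range $\theta<1/k$ and the error term in \eqref{eq:darboux} each contribute $O(k^{-3})$ to $I_k^{(1)}$. Thus
\[
I_k^{(1)}=\frac{16}{\pi^2k^3}\int_{1/k}^{\pi/2}\frac{\cos^{2k+4}\theta}{\sin\theta}\Big[1+\cos\big((2k+1)\theta-\tfrac{3\pi}2\big)\Big]\dif\theta+O(k^{-3}).
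\]
The amplitude is decreasing and $O(k)$, so the oscillating part of the integral is $O(1)$. The other part equals $\int_{1/k}^{1/\sqrt k}\dif\theta/\theta+O(1)=\frac12\log k+O(1)$. Hence $I_k^{(1)}\sim8\pi^{-2}k^{-3}\log k$. The substitution $\theta=x/k$ and dominated convergence give
\[
k^5\int t^2p_k^4\dif\nu\to\frac4\pi\int_0^\infty x^4\Big(\frac{2J_1(x)}x\Big)^4\dif x=\frac{64\mathcal J}\pi .
\]
When $\ell=1$, the signal term is of lower order in both $L^1(\nu)$ and $L^2(\nu)$. This proves the first two columns.

\emph{The one-step decrease.} The two identities in \eqref{eq:diff} combine to
\[
(k+2)\Delta_k=2t(1-t)p_k'-tp_k .
\]
Insert this into the first term of $p_{k+1}^2-p_k^2=2p_k\Delta_k+\Delta_k^2$, and integrate by parts against $t^{m-1/2}(1-t)^{1/2}$. The boundary terms vanish, and we obtain the exact formula
\[
I_k^{(m)}-I_{k+1}^{(m)}=\frac{(2m+1)I_k^{(m)}-(2m+2)I_k^{(m+1)}}{k+2}-\int t^m\Delta_k^2\dif\nu .
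\]
Lemma~\ref{lem:nest} gives $I_k^{(3)}\lesssim k^{-5}$ and $\int t\Delta_k^2\dif\nu\lesssim k^{-4}$. So the right side is $\sim3I_k^{(1)}/k$ for $m=1$, and $\sim(5-1)I_k^{(2)}/k$ for $m=2$. This gives $q=3$ and $q=4$. Substituting the table into $2\tau^2\int h_\tau^2\dif\nu/(dq^2\xi_\tau^2)$ gives the values of $s^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:re}]
We have $\bar w\dif\nu=\psi(t)\sqrt{t(1-t)}\dif t$, where $\psi$ is a positive affine function on $[0,1]$ that depends continuously on $r$. For GD this gives $m_k\sim\psi(0)\Gamma(\frac32)(2k)^{-3/2}$. For the momentum methods we use
\[
\sin\theta\ \sC_k(\cos\theta)=\sin\theta\cos k\theta+a\cos\theta\sin k\theta .
\]
For Polyak's method put $t=\sin^2(\theta/2)$. By the Riemann--Lebesgue lemma,
\[
m_k=\frac14\int_0^\pi\psi\,(\sin\theta\cos k\theta+a\cos\theta\sin k\theta)^2\dif\theta\to\frac18\int_0^\pi\psi\,(\sin^2\theta+a^2\cos^2\theta)\dif\theta .
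\]
For Nesterov's method put $t=\sin^2\theta$, and then $\theta=x/\sqrt k$. Dominated convergence and the Riemann--Lebesgue lemma give
\[
m_k=2\int_0^{\pi/2}\psi\,\cos^{2k+2}\theta\,(\sin\theta\cos k\theta+a\cos\theta\sin k\theta)^2\dif\theta\sim\frac{\sqrt\pi\,a^2\psi(0)}{2\sqrt k}.
\]
In each case $m_k$ is a finite linear combination of integrals that do not depend on $r$, with coefficients continuous in $r$. The convergence is therefore locally uniform. Finally, each $m_k$ is positive and continuous in $r$, so $m_k\asymp k^{-b}$ for all $k\ge1$.
\end{proof}

\end{document}
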